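# Pursuit-evasion differential games of flying pursuers and a ground evader: the exact worst-case error of the isochron method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pursuit-evasion games with point capture in which any number of pursuers fly freely with speed $\delta>1$, while an evader of speed $1$ is confined to an arbitrary closed set, such as a surface, a field with obstacles or a road network. The capture time obtained from isochrones is a lower bound for the value in nonanticipative strategies, but it need not equal the value. We determine its worst-case error exactly. The supremum of the ratio of the value to the isochron time, over all grounds, teams and initial positions, is given by the root of one scalar equation. It is about $1.078$ for $\delta=2$ and $1.027$ for $\delta=3$. The pursuers achieve this factor without a map and without communication, and planar road networks show that it cannot be lowered. For target defense, isochrones drawn with the reduced speed $\sqrt{\delta/\operatorname{artanh}(1/\delta)}$ certify safety on every ground, and no larger speed has this property.

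## I. INTRODUCTION

Pursuit-evasion (PE) games often involve players that do not share a motion space. An aerial vehicle flies over lakes and buildings, while the vehicle it chases has to drive around them. Li, Wang and Xie [2] solved the basic game of this type, with one faster pursuer in 3D space and an evader on a plane. They treated both the capture time and the target-attacker-defender (TAD) problem with a static target, and proposed games with more players as future work. Zhao, Ji and Zhao [3] recently studied the active defense of a target moving on a plane.

The main tool of these works is the isochron method, which goes back to Isaacs [1]. One compares the arrival times of the players at each point and reads the outcome from the region where the evader arrives first. In free space, faster pursuers can confine the evader to this region, or to any neighborhood of it [4], [5]. For convex targets and positive capture radii, even sampled pursuit achieves the predicted payoff [6]. Arrival times are much cheaper to compute than solutions of the Hamilton-Jacobi-Isaacs equation, so the method is also applied to environments with obstacles [7], [8].

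In general, however, the method describes pursuers who know the evader's path in advance. Huang, Liang, Xu and Deng [9] showed that, among obstacles, a pursuer without this knowledge may be unable to confine the evader to the predicted region. For the capture time with several pursuers, Von Moll et al. [10] showed that the geometric policies are not a feedback saddle point even in the free plane, and gave upper and lower bounds. These results show that the method can fail. We know of no earlier sharp bound on the size of the failure.

In this paper we find the sharp bound for unobstructed flying pursuers, allowing every speed ratio $\delta>1$, every team size and every closed ground. Let $V$ be the value of the PE game and $T_\delta$ the isochron time. We prove
$$T_\delta\le V\le\Gamma(\delta,\delta)\,T_\delta ,$$
where the constant is defined in (7) and is best possible. Thus, for pursuers twice as fast as the evader, the value never exceeds the isochron time by more than $7.8\%$. This covers the multi-pursuer version of [2]. More generally, we find the best constant $\Gamma(\delta,\lambda)$ when the isochrones are drawn with a nominal speed $\lambda>\max\{1,\delta_*\}$, where
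$$\delta_*=\sqrt{\frac{\delta}{\operatorname{artanh}(1/\delta)}}<\delta . \tag{1}$$
We also show that $\delta_*$ is the largest nominal speed that is always safe in the TAD game.

Our pursuit strategy first keeps the pursuer on the line of sight from its launch point to the evader. At a precisely determined moment it drops this constraint and guards all points where a clairvoyant pursuer could still make the capture. It then closes the remaining gap. Staying on a radius and sidestepping such a pursuer are classical ideas from Rado's lion and man problem, the second being due to Besicovitch [11]. The comparison of extra speed with clairvoyance is borrowed from online scheduling [12].

Section II states the problems and collects preliminaries. Sections III and IV treat the PE game and the TAD game. Section V evaluates the constants, and Section VI concludes.

## II. GAME OF PLAYERS IN DIFFERENT SPACES

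### A. Problem formulation

Let $n\ge2$, and let $M\subset\mathbb R^n$ be a closed set, called the *ground*. It may have any dimension, and no regularity is assumed.

**Assumption 1.** The evader follows a $1$-Lipschitz path $E:[0,\infty)\to M$ starting at $E_0$.

**Assumption 2.** The pursuers follow $\delta$-Lipschitz paths $P_1,\dots,P_N$ in $\mathbb R^n$, where $\delta>1$, starting at points $p_i\ne E_0$. The ground does not obstruct them.

The capture time $t_f$ is the first time at which $P_i=E$ for some $i$. A *strategy* of the pursuers maps evader paths to pursuer paths. It must be nonanticipative: evader paths that agree on $[0,t]$ receive responses that agree on $[0,t]$. We adopt the convention that a pursuer stays with the evader after capturing it. This is admissible and does not change $t_f$.

**Problem 1 (PE game).** Determine how far the value
$$V=\inf_{\text{strategies}}\ \sup_E\ t_f$$
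can be from the capture time given by isochrones.

**Problem 2 (TAD game).** Let $\mathcal T\subset M$ be a target. The evader wins if $E(t)\in\mathcal T$ for some $t<t_f$, and the pursuers win otherwise. Determine which isochrones certify a win for the pursuers on every ground.

### B. Isochrones

Let $d(q)$ be the infimum of the lengths of paths in $M$ from $E_0$ to $q$. For a nominal pursuer speed $\lambda>0$, the evader's *dominant region* and the *isochron time* are
$$D_\lambda=\{q\in M:\lambda d(q)<\min_i|q-p_i|\},\qquad T_\lambda=\sup_{q\in D_\lambda}\min_i\frac{|q-p_i|}{\lambda}.$$
For $\lambda>1$ the region is bounded. For a plane and one pursuer, $D_\delta$ is the Apollonius disk of [2], and $T_\delta$ is the value found there.

If $\lambda>1$, then $|E(t)-p|-\lambda t$ decreases at a rate of at least $\lambda-1$. Denote its zero by $\tau_\lambda(E;p)$. This is the earliest capture time for a pursuer of speed $\lambda$ who starts at $p$ and knows $E$ in advance.

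**Lemma 1.** *For $\lambda>1$ we have $T_\lambda=\sup_E\min_i\tau_\lambda(E;p_i)$. Moreover, $V\ge T_\delta$, and the evader can reach any point of $D_\delta$ before capture.*

*Proof.* Let $q\in D_\lambda$ and $d(q)<t<\min_i|q-p_i|/\lambda$. Some evader path has $E(t)=q$, and for this path $\min_i\tau_\lambda(E;p_i)>t$.

Conversely, suppose that $t<\min_i\tau_\lambda(E;p_i)$. Then $q=E(t)$ satisfies $\lambda d(q)\le\lambda t<\min_i|q-p_i|$, so $T_\lambda>t$. The remaining claims follow because $t_f\ge\min_i\tau_\delta(E;p_i)$. ∎

### C. Differential game

For one pursuer and an unconstrained evader, the state $\mathbf x=(t,E,P)$ obeys
$$\dot{\mathbf x}=(1,v,u),\qquad |v|\le1,\quad |u|\le\delta .$$
A vector $\zeta$ is a *proximal normal* to a closed set $\mathcal K$ at $\mathbf x\in\mathcal K$ if $\operatorname{dist}(\mathbf x+\zeta,\mathcal K)=|\zeta|$. For these dynamics, Cardaliaguet's theorem on discriminating domains [13] reads as follows. If
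$$\max_{|v|\le1}\min_{|u|\le\delta}\langle(1,v,u),\zeta\rangle\le0 \tag{2}$$
for all proximal normals at all points of $\mathcal K$, then from each point of $\mathcal K$ some nonanticipative strategy keeps the state in $\mathcal K$ forever.

**Lemma 2.** *Let $\mathcal K$ be closed. Suppose that for every $\mathbf x\in\mathcal K$, every unit vector $v$ and every $\varepsilon>0$ there is $u$ with $|u|\le\delta+\varepsilon$ such that $\mathbf x+h(1,v,u)\in\mathcal K$ for all small $h>0$. Then a pursuer of speed $\delta$ can keep the state in $\mathcal K$.*

*Proof.* Such a direction satisfies $\langle(1,v,u),\zeta\rangle\le0$ for each proximal normal $\zeta$ at $\mathbf x$. Letting $\varepsilon\to0$ shows that the inner minimum in (2) is nonpositive for unit $v$. This minimum is affine in $v$, so (2) holds. ∎

## III. PE GAME

In Sections III-A to III-D there is one pursuer, and its launch point is the origin. We write $\hat E=E/|E|$, and decompose vectors as $v=v_\parallel\hat E+v_\perp$.

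### A. Reference motion and constants

The strategies of both players are built from the function
$$r(t)=\sqrt{t\coth t},\qquad r(0)=1 .$$
It is smooth and satisfies
$$rr'=\frac12\Big(\coth t-\frac{t}{\sinh^2t}\Big),\qquad (rr')'=\frac{t\coth t-1}{\sinh^2t}>0 . \tag{3}$$
Thus $rr'$ increases from $0$ to $1/2$. Since $r^2\ge\max\{1,t\}$, we have $0<r'<1/2$ and $r-tr'>0$ for $t>0$. In particular, $t\mapsto t/r(t)=\sqrt{t\tanh t}$ is a diffeomorphism of $[0,\infty)$.

Suppose that $|E|=r(t)$ and that $e$ is a unit vector with $e_\parallel=r'(t)$. Put
$$w=e\tanh t+\frac{E}{\cosh^2t}. \tag{4}$$
Then $\langle w,E\rangle>0$, and (3) gives
$$|w|^2=\tanh^2t+\frac{\tanh t}{\cosh^2t}\Big(\coth t-\frac t{\sinh^2t}\Big)+\frac{t\coth t}{\cosh^4t}=1. \tag{5}$$

We now define the constants. Let $\theta_*=\operatorname{artanh}(1/\delta)$, so that $\delta_*=r(\theta_*)/\theta_*$. For $0<\theta<\theta_*$, write
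$$S=\sinh\theta,\qquad C=\cosh\theta,\qquad m=C-\delta S>0,\qquad \bar\tau=\theta+mS .$$
We have $d\bar\tau/d\theta=2mC>0$ and $d(mC)/d\theta=2SC-\delta(S^2+C^2)<0$. Hence $\delta/\bar\tau+(mC/\bar\tau)^2$ decreases strictly from $\infty$ to $\delta_*^2$. For each $\lambda>\delta_*$ there is therefore a unique $\theta\in(0,\theta_*)$ with
$$\lambda^2\bar\tau^2=\delta\bar\tau+m^2C^2 . \tag{6}$$
With this $\theta$, set
$$c=\frac{m^2}{\bar\tau},\qquad \Gamma(\delta,\lambda)=1+\frac{c}{\delta-1}. \tag{7}$$

For the rest of this section, fix $\lambda>\max\{1,\delta_*\}$ and the corresponding $\theta$. Put
$$K=\delta+c,\qquad \bar\sigma=\frac{\delta S}{C}=1-\frac mC,\qquad \omega=\frac{r(\theta)}{\theta}.$$
Note that $K\bar\tau=\delta\bar\tau+m^2=\delta\theta+mC$.

Take $E,e,w$ as in (4) at time $\theta$. The line from $E$ in direction $e$ meets the line from $\bar\sigma E$ in direction $w$ at the point
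$$\bar q=E+mS\,e=\bar\sigma E+mC\,w,\qquad |\bar q|=\lambda\bar\tau . \tag{8}$$
The norm follows from (3) and (6), since $|\bar q|^2=\delta\theta+mC+m^2S^2=\delta\bar\tau+m^2C^2$.

Apply the triangle inequality to the two expressions for $\bar q$. Using $mS=\bar\tau-\theta$ and $\bar\sigma r(\theta)=\delta\sqrt{\theta\tanh\theta}<\delta\theta$, we obtain
$$\omega>\lambda,\qquad r(\theta)+\theta\le(\lambda+1)\bar\tau,\qquad K>\lambda . \tag{9}$$

### B. Line-of-sight phase

**Lemma 3.** *Let $E$ be a $1$-Lipschitz path in $\mathbb R^n$ with $E(0)\neq0$. Define $\vartheta(t)\ge0$ and $P(t)$ by*
$$\vartheta\tanh\vartheta=\frac{t^2}{|E(t)|^2},\qquad P(t)=\delta\tanh\vartheta(t)\,E(t). \tag{10}$$
*Then $P(0)=0$, and $P$ is $\delta$-Lipschitz as long as $E\ne0$.*

*Proof.* We have $P=\delta g(t,R)\hat E$ with $R=|E|$, where $g$ is $C^1$ and homogeneous of degree one. Its partial derivatives may therefore be evaluated at the point $(\vartheta,r(\vartheta))$, which is proportional to $(t,R)$.

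Put $x=\tanh\vartheta$, $r=r(\vartheta)$, $a=r'(\vartheta)$ and $\gamma=xa+(1-x^2)r$. The number $\gamma$ is the radial component of (4), so (5) gives $\gamma^2=1-x^2+x^2a^2$. Euler's identity and differentiation of $g(\vartheta,r(\vartheta))=xr$ yield
$$\vartheta g_t+rg_R=xr,\qquad g_t+ag_R=\gamma .$$
This system is nonsingular because $r-\vartheta a>0$. Using $xr^2=\vartheta$, one checks that its solution is
$$g_t=\frac{1-x^2}{\gamma},\qquad g_R=\frac{x^2a}{\gamma}.$$
With $v=\dot E$, the Cauchy-Schwarz inequality gives, almost everywhere,
$$\frac{|\dot P|^2}{\delta^2}=\frac{(1-x^2+x^2av_\parallel)^2}{1-x^2+x^2a^2}+x^2|v_\perp|^2\le1-x^2+x^2v_\parallel^2+x^2|v_\perp|^2\le1 .\qquad ∎$$

### C. Terminal phase

The pursuer follows (10) until the time $t_1>0$ at which $|E|=\omega t$. At that time $\vartheta=\theta$ and $P=\bar\sigma E$. By (9), $t_1<\tau_\lambda(E;0)$. The next lemma is the main step of the upper bound.

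**Lemma 4.** *The pursuer has a nonanticipative continuation after $t_1$ such that, for every $1$-Lipschitz path $E$ in $\mathbb R^n$,*
$$|E(t)-P(t)|\le ct\qquad\text{at }t=\tau_\lambda(E;0).$$

*Proof.* **Step 1: the set to be preserved.** For $|E|\ge\lambda t$, let
$$X(t,E)=\{(q,\tau):|q|=\lambda\tau,\ |q-E|\le\tau-t\}.$$
These are the places and times at which the clairvoyant capture can still occur. We abbreviate
$$s=\tau-t,\qquad \ell=K\tau-\delta t=\delta s+c\tau ,$$
so that $\ell>s\ge0$ on $X(t,E)$. Among the states with $t\ge t_1$, define
$$\mathcal K_0=\{|E-P|\le ct\},$$
$$\mathcal K_1=\{\lambda t\le|E|\le\omega t,\ \ |q-P|\le\ell\ \text{ for all }(q,\tau)\in X(t,E)\}.$$

Each constant velocity in the closed unit ball leads the evader to exactly one point of $X(t,E)$. This point depends continuously on the velocity and on $(t,E)$, and every point of $X(t,E)$ arises in this way. Hence $X(t,E)$ is compact and $\mathcal K_1$ is closed.

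If $|E|=\lambda t$, then $(E,t)\in X(t,E)$, so a state of $\mathcal K_1$ with $|E|=\lambda t$ belongs to $\mathcal K_0$. It therefore suffices to show that $\mathcal K=\mathcal K_0\cup\mathcal K_1$ contains the state at time $t_1$ and satisfies the hypothesis of Lemma 2.

On $\mathcal K_0$ the choice $u=v$ works. It remains to consider states with $\lambda t<|E|\le\omega t$. These two inequalities persist for a short time because $\omega>1$, and $t\ge t_1$ persists trivially. All other conditions are invariant under scaling of $(t,E,P)$. We may thus normalize
$$t=\theta,\qquad \lambda\theta<R:=|E|\le r(\theta).$$
With this normalization, $s=mS$ and $\ell=mC$ at $\tau=\bar\tau$.

**Step 2: the active constraints.** Write $P=\sigma E+P_\perp$ and $G(q,\tau)=|q-P|^2-\ell^2$. The times occurring in $X(t,E)$ form the interval
$$[\tau_-,\tau_+]=\Big[\frac{R+t}{\lambda+1},\frac{R-t}{\lambda-1}\Big].$$
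By (9), $\tau_-\le\bar\tau$. For a state in $\mathcal K_1$, the constraint at $(\lambda\tau_-\hat E,\tau_-)$ gives
$$\sigma R\ge\delta\theta-(K-\lambda)\tau_-\ge\delta\theta-(K-\lambda)\bar\tau=\lambda\bar\tau-mC>0,$$
where the last inequality follows from (6). Thus $\sigma>0$. This also holds at time $t_1$, where $\sigma=\bar\sigma$.

The section of $X(t,E)$ at time $\tau$ is the cap of the sphere $|q|=\lambda\tau$ on which
$$q_\parallel\ge\xi:=\frac{\lambda^2\tau^2+R^2-s^2}{2R}>0 .$$
On this cap $|q_\perp|\le\eta$, where $\eta$ is the radius of the rim. By Heron's formula,
$$2R\eta=\sqrt{(\lambda\tau+s)^2-R^2}\ \sqrt{R^2-(\lambda\tau-s)^2}.$$
Both factors are nonnegative and concave on $[\tau_-,\tau_+]$. The first increases and the second decreases, so $\eta$ is concave.

Since $\sigma>0$, the maximum of $G$ over the cap is attained only on the rim, and at a single point if $P_\perp\ne0$. The maximum equals
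$$\varphi(\tau)=\sigma s^2+(1-\sigma)\lambda^2\tau^2-\ell^2-\sigma(1-\sigma)R^2+|P_\perp|^2+2|P_\perp|\eta . \tag{11}$$
The coefficient of $\tau^2$ in the polynomial part is $\sigma+(1-\sigma)\lambda^2-K^2\le\lambda^2-K^2<0$. Hence $\varphi$ is strictly concave.

Call $(q,\tau)\in X(t,E)$ *active* if $G(q,\tau)=0$. For a state in $\mathcal K_1$ we have $\varphi\le0$, so $\varphi$ has at most one zero. There are only two possibilities:

- **(A)** There is at most one active pair.
- **(B)** $P_\perp=0$, and the active pairs form the rim of the cap at one time $\tau_0\in(\tau_-,\tau_+)$.

**Step 3: states on the line of sight.** If $P_\perp=0$, then $\varphi$ is a concave quadratic polynomial, which we consider on all of $\mathbb R$. For $\tau\ge t$, the equation $\varphi'(\tau)=0$ is equivalent to
$$1-\sigma=\frac{K\ell-s}{\lambda^2\tau-s}=\frac{(K^2-1)\tau-(K\delta-1)t}{(\lambda^2-1)\tau+t}. \tag{12}$$
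The right side is positive and strictly increasing for $\tau\ge t$. The pair $(\sigma,\tau)=(\bar\sigma,\bar\tau)$ solves (12), because (6) gives
$$\bar\tau\big(\bar\sigma\,mS+(1-\bar\sigma)\lambda^2\bar\tau\big)=\frac mC\big(\delta\bar\tau S^2+\delta\bar\tau+m^2C^2\big)=K\bar\tau\,mC .$$
For $0<\sigma<1$, equations (6) and (11) also give
$$\frac{\varphi(\bar\tau)}{\sigma(1-\sigma)}=F(\sigma)-R^2,\qquad F(\sigma)=\frac{\delta\bar\tau}{\sigma}-\frac{m^2}{1-\sigma}. \tag{13}$$
The function $F$ is strictly decreasing, and $F(\bar\sigma)=\bar\tau C/S-mC=r(\theta)^2$.

For the normalized state at time $t_1$ we have $\sigma=\bar\sigma$ and $R=r(\theta)$. Thus $\varphi(\bar\tau)=\varphi'(\bar\tau)=0$, so $\varphi\le0$, and this state lies in $\mathcal K_1$.

Now consider case (B). Here $\varphi(\tau_0)=\varphi'(\tau_0)=0$. Hence $\varphi\le0$ on $\mathbb R$, and $\sigma<1$ by (12). From (13),
$$F(\sigma)\le R^2\le r(\theta)^2=F(\bar\sigma),$$
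so $\sigma\ge\bar\sigma$. Then (12) gives $\tau_0\le\bar\tau$. The ratio $s/\ell$ increases with $\tau$ because $K>\delta$. Consequently,
$$\frac{\delta s}{\ell}\le\frac{\delta S}{C}=\bar\sigma\le\sigma\qquad\text{at }\tau=\tau_0 . \tag{14}$$

**Step 4: the pursuer's velocity.** Fix a state in $\mathcal K_1$, a unit vector $v$ and $\varepsilon>0$. A dot will denote the derivative as the state moves in the direction $(1,v,u)$, with $(q,\tau)$ fixed. We choose $u$ and an auxiliary function $\tilde G$ whose derivative is negative at every active pair.

In case (A), put $\tilde G=G$. If there is no active pair, take $u=0$. If $(q,\tau)$ is active, take $u=(\delta+\varepsilon)(q-P)/\ell$. Then $\dot G=-2\varepsilon\ell<0$ at this pair.

In case (B), freeze the current value of $\sigma$ and put
$$\tilde G=G-\sigma\big(|q-E|^2-s^2\big).$$
At the current state, expanding the squares gives $\tilde G=\varphi(\tau)\le0$ on $X(t,E)$. Let $\kappa\in(0,1)$ be the value of $s/\ell$ at $\tau_0$. For unit vectors $z$, define
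$$H(z)=\kappa z_\perp+\sqrt{1-\kappa^2+\kappa^2z_\parallel^2}\ \hat E .$$
The map $H$ is $\kappa$-Lipschitz and its values are unit vectors. Therefore
$$1-\langle H(z),H(v)\rangle\le\kappa^2\big(1-\langle z,v\rangle\big).$$
For an active pair, $z=(q-E)/s$ and $(q-P)/\ell$ are unit vectors. The second has transverse component $\kappa z_\perp$. Its radial component is positive, since
$$0<\ell^2-s^2=(1-\sigma)R\,\big(2\xi-(1+\sigma)R\big)$$
implies $\xi>\sigma R$. Hence $(q-P)/\ell=H(z)$.

Take $u=\delta H(v)+\varepsilon\hat E$. At every active pair, (14) gives
$$\begin{aligned}\tfrac12\dot{\tilde G}&=\delta\ell\big(1-\langle H(z),H(v)\rangle\big)-\sigma s\big(1-\langle z,v\rangle\big)-\varepsilon(\xi-\sigma R)\\&\le s\Big(\frac{\delta s}{\ell}-\sigma\Big)\big(1-\langle z,v\rangle\big)-\varepsilon(\xi-\sigma R)<0 .\end{aligned}$$

In both cases, move the state by $h(1,v,u)$. By compactness, there is a neighborhood $U$ of the active set in $X(t,E)$ such that, for all small $h>0$, the new state has $\tilde G\le0$ on $U$ and $G<0$ on $X(t,E)\setminus U$.

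The new set $X(t+h,E+hv)$ is contained in $X(t,E)$, and on it $G\le\tilde G$ at the new state. Thus $G\le0$ on the whole new set, and the state remains in $\mathcal K_1$. Lemma 2 completes the proof. ∎

### D. Strategy of the evader

The evader will move in the plane of the first two coordinates, starting at $E_0=(1,0)$. Let $J$ be the rotation of this plane by $\pi/2$, and put $b=\sqrt{1-r'^2}$.

Fix an integer $k\ge1$, put $h=\theta/k$, and choose signs $\chi_0,\dots,\chi_k\in\{\pm1\}$. Let $\chi(t)=\chi_j$ for $jh\le t<(j+1)h$, and define
$$\dot E=e,\qquad e(t)=r'(t)\hat E+\chi(t)b(t)J\hat E,\qquad 0\le t\le\theta. \tag{15}$$
This path has unit speed and satisfies $|E(t)|=r(t)$. The last sign affects only $e(\theta)$. Let $w(t)$ be given by (4).

The evader always turns away from the pursuer. That is, it chooses $\chi_j$ so that
$$\chi_j\,\langle P(jh),J\hat E(jh)\rangle\le0 . \tag{16}$$
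Against a nonanticipative strategy, these choices can be made successively.

**Lemma 5.** *For any $\theta>0$ there is a constant $A$, depending only on $\delta$ and $\theta$, with the following property. If $P$ is $\delta$-Lipschitz, its projection to the plane starts at the origin, and (16) holds, then*
$$\big\langle w(\theta),\,P(\theta)-\delta\tanh\theta\,E(\theta)\big\rangle\le Ah .$$

*Proof.* We may replace $P$ by its projection to the plane. Put
$$\psi=w\cosh^2t=E+e\sinh t\cosh t .$$
By (3), $\langle\psi,E\rangle=(r^2+\cosh^2t)/2$. The derivative of this expression is $rr'+\sinh t\cosh t=\langle\psi,\dot E\rangle$. Hence $\dot\psi\perp E$ between switching times, and we can write $\dot\psi=\mu\chi J\hat E$. Differentiating $|\psi|^2=\cosh^4t$ gives
$$\mu=\frac{2\cosh^2t}{b}>0 .$$

Let $y=\langle P,J\hat E\rangle$. Since $|P|\le\delta\theta$ and $\hat E$ turns at rate at most $1$, the function $y$ is $\delta(1+\theta)$-Lipschitz. By (16), $\chi y\le\delta(1+\theta)h$ on $[0,\theta]$.

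Consider $\Phi=\langle\psi,P-\delta E\tanh t\rangle$, which vanishes at $t=0$. The derivative of $E\tanh t$ is $w$. Between switching times we thus have, almost everywhere,
$$\dot\Phi=\mu\chi y+\cosh^2t\,\big(\langle w,\dot P\rangle-\delta\big)\le\mu\,\delta(1+\theta)h .$$
At $t=jh$, $1\le j\le k$, the jump of $\Phi$ is $(\chi_j-\chi_{j-1})\,b\,y\sinh t\cosh t$, which is nonpositive by (16). The claim follows with $A=\delta(1+\theta)\int_0^\theta\mu\,dt$. ∎

### E. The worst-case ratio

A *road network* is a finite connected graph embedded in a plane with smooth edges.

**Theorem 1 (PE game).** *Let $\delta>1$ and $\lambda>\max\{1,\delta_*\}$, and let $\Gamma(\delta,\lambda)$ be given by (6) and (7). Under Assumptions 1 and 2, for every ground, every number of pursuers and all initial positions,*
$$V\le\Gamma(\delta,\lambda)\,T_\lambda .$$
*The constant cannot be lowered, even for one pursuer and an evader on a road network. In particular,*
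$$T_\delta\le V\le\Gamma(\delta,\delta)\,T_\delta,\qquad \sup\frac{V}{T_\delta}=\Gamma(\delta,\delta),$$
*where the supremum is over all these games in any fixed dimension $n\geq2$.*

*Proof.* Write $\Gamma=\Gamma(\delta,\lambda)$.

*Upper bound.* Each pursuer takes $p_i$ as its origin and applies Lemmas 3 and 4. At time $\tau_i=\tau_\lambda(E;p_i)$, it is within $c\tau_i$ of the evader. From then on it uses
$$\dot P_i=\dot E+(\delta-1)\frac{E-P_i}{|E-P_i|},$$
which closes the gap at rate $\delta-1$. Hence, for every evader path,
$$t_f\le\Gamma\,\min_i\tau_\lambda(E;p_i). \tag{17}$$
Lemma 1 gives $V\le\Gamma T_\lambda$.

*Sharpness.* Place one pursuer at the origin. Continue each path (15) with velocity $e(\theta)$ until time $\bar\tau$, when it reaches the point $\bar q$ of (8). Then continue with velocity $w(\theta)$ until time $\Gamma\bar\tau$, and stop. Let $M$ be the union of these $2^{k+1}$ paths.

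By symmetry, all the paths have the same radius function $\rho(t)=|E(t)|$. It is strictly increasing on $[0,\Gamma\bar\tau]$, because $r'>0$ and $\langle w(\theta),\bar q\rangle>0$. Two paths can therefore meet only at equal times.

On each of the $k+2$ time intervals, the polar angle of a path is a constant plus or minus a fixed strictly monotone function. So two paths either coincide on that interval or meet there finitely often. Thus $M$ is a road network.

The continuous function $q\mapsto\rho^{-1}(|q|)$ is an arclength parameter on every edge. The crossings therefore create no shortcuts, and
$$d(q)=\rho^{-1}(|q|). \tag{18}$$
The function $\rho(t)-\lambda t$ is strictly decreasing, and it vanishes at $\bar\tau$ by (8). Hence $T_\lambda=\bar\tau$.

Against any strategy, let the evader choose its signs by (16), and write $w=w(\theta)$. For $\bar\tau\le t\le\Gamma\bar\tau$, Lemma 5 and (8) give
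$$\begin{aligned}\langle w,E(t)-P(t)\rangle&\ge mC+(t-\bar\tau)-\delta(t-\theta)-Ah\\&=m^2-(\delta-1)(t-\bar\tau)-Ah\\&=(\delta-1)(\Gamma\bar\tau-t)-Ah .\end{aligned}$$
Take $k$ so large that $Ah<m^2$. Since the pursuer stays with the evader after capture, this inequality implies
$$V\ge\Gamma\bar\tau-\frac{Ah}{\delta-1}.$$
Letting $k\to\infty$ proves sharpness. The last assertion follows by taking $\lambda=\delta$ and using Lemma 1. ∎

**Remark 1.** The strategy uses no information about $M$ or about the other pursuers. By (17), it competes with a clairvoyant team on each individual path. If the pursuers have different speeds $\delta_i>1$, the same proof gives
$$t_f\le\min_i\Gamma(\delta_i,\delta_i)\,\tau_{\delta_i}(E;p_i).$$
The strategy attains the best universal factor, but it need not be optimal in a particular game.

**Remark 2.** Suppose the pursuers must stay in a closed convex airspace containing $M$ and the points $p_i$, such as the half-space above a planar ground. Projecting their paths onto the airspace preserves (17). If the evader's position is observed only with a delay $\Delta$, applying the strategy to the delayed path brings a pursuer within distance $\Delta$ of the evader by time $\Gamma T_\lambda$.

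**Remark 3.** Sharpness persists for polygonal grounds with holes and a pursuer at positive altitude in $\mathbb R^3$. Replace the network $M$ by the union $M_j$ of the closed dyadic squares of side $2^{-j}$ that meet it, and start the pursuer at $(0,0,2^{-j})$. The lower bound on $V$ is unchanged. By the Arzelà-Ascoli theorem, evader paths in $M_j$ subconverge to paths in $M$. Since $\tau_\lambda(E;p)$ is continuous in $(E,p)$, Lemma 1 shows that the upper limit of the isochron times is at most $\bar\tau$.

This solves Problem 1.

## IV. TAD GAME

When a target is defended, a late capture may be useless. The relevant case is thus the endpoint $\lambda=\delta_*$ of (6), where $m=0$ and the terminal phase disappears.

### A. Game of kind

**Theorem 2 (TAD game).** *Under Assumptions 1 and 2, the following statements hold.*

1. *If $\mathcal T\cap D_\delta\ne\emptyset$, the evader can win.*
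2. *The pursuers can keep the evader in $D_{\delta_*}$ for all $t<t_f$. In particular, they can win if $\mathcal T\cap D_{\delta_*}=\emptyset$. If $\delta_*>1$, the same strategy ensures $t_f\le T_{\delta_*}$.*
3. *For every $\lambda>\delta_*$, there is a game with one pursuer, a road network and a finite target in which $\operatorname{dist}(D_\lambda,\mathcal T)>0$ and the evader can win.*

*Proof.* The first statement is contained in Lemma 1.

For the second, let each pursuer follow (10) with origin $p_i$. If $|E(t)-p_i|$ reaches $\delta_*t$, then $\vartheta=\theta_*$ and $P_i=E$. So for $t<t_f$ and all $i$,
$$|E(t)-p_i|>\delta_*t\ge\delta_*d(E(t)),$$
which means $E(t)\in D_{\delta_*}$. If $\delta_*>1$, the bound on $t_f$ follows from Lemma 1.

For the third, choose $\theta<\theta_*$ so close to $\theta_*$ that $r(\theta)<\lambda\theta$. Let $M$ be the union of the paths (15), let $\mathcal T$ be the set of their endpoints, and start the pursuer at the origin. As in (18), $d(q)=r^{-1}(|q|)$. Thus $\lambda d(q)>|q|$ near $\mathcal T$, and $\operatorname{dist}(D_\lambda,\mathcal T)>0$.

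Let the evader use (16). If it were captured by time $\theta$, then $P(\theta)=E(\theta)$, and Lemma 5 would give
$$(1-\delta\tanh\theta)\,\langle w(\theta),E(\theta)\rangle\le Ah .$$
The left side is positive and does not depend on $k$ or on the signs. For large $k$ this is impossible, so the evader reaches $\mathcal T$ before capture. ∎

### B. Game of degree

Let the payoff be the closest approach to a nonempty target, and let
$$W=\sup_{\text{strategies}}\ \inf_E\ \inf_{t<t_f}\operatorname{dist}(E(t),\mathcal T).$$

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\operatorname{dist}(D_{\delta_*},\mathcal T)\le W\le\operatorname{dist}(D_\delta,\mathcal T).$$
*If $\delta_*$ is replaced by any larger speed, the first inequality fails in some game.*

*Proof.* The two bounds follow from Theorem 2(2) and Lemma 1. In the game of Theorem 2(3), $W=0<\operatorname{dist}(D_\lambda,\mathcal T)$. ∎

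This solves Problem 2.

## V. NUMERICAL RESULTS

Table I gives rounded values of (1), (6) and (7) for $\lambda=\delta$. For comparison, the last column lists the elementary factor $\delta/(\delta-1)$. It follows from pure pursuit and the inequality $T_\delta\ge\min_i|E_0-p_i|/\delta$.

| $\delta$ | $\delta_*$ | $\theta$ | $\Gamma(\delta,\delta)$ | $\delta/(\delta-1)$ |
|---|---|---|---|---|
| 1.2 | 1.000 | 0.705 | 1.602 | 6 |
| 1.5 | 1.365 | 0.566 | 1.200 | 3 |
| 2 | 1.908 | 0.433 | 1.078 | 2 |
| 3 | 2.942 | 0.299 | 1.027 | 1.5 |
| 5 | 4.966 | 0.186 | 1.008 | 1.25 |

*Table I. The safe nominal speed, the switching parameter and the worst-case ratio.*

Parallel pursuit, which keeps the direction from the pursuer to the evader fixed, is the classical strategy associated with the Apollonius circle. It cannot replace our strategy in (17). An evader that zigzags finely at right angles to this direction survives it for time $|E_0-p|/\sqrt{\delta^2-1}$, while $\tau_\delta(E;p)$ tends to $|E_0-p|/\delta$. For $\delta=2$ the resulting ratio is about $1.155$, against the optimal $1.078$.

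## VI. CONCLUSIONS

We have determined the worst-case error of the isochron method for faster, freely flying pursuers and an evader on an arbitrary closed ground. In the PE game the exact factor is $\Gamma(\delta,\delta)$. In the TAD game the largest nominal speed that is always safe is $\delta_*$. Both constants are independent of the dimension $n\ge2$, hold for teams of any size, and are sharp already on planar road networks.

Two questions remain open here. One is the best constant when the ground is required to be a full plane and there are several pursuers, a case in which Theorem 1 gives only an upper bound. The other is the corresponding problem when obstacles also restrict the pursuers.
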